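# A short proof of the randomization theory for model-assisted complier average treatment effect estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In completely randomized experiments with non-compliance and a binary outcome, the complier average treatment effect can be estimated by the Wald ratio, or by ratios adjusted with linear, logistic or calibrated logistic regression. Ren (2021) proved that all four estimators are asymptotically normal with conservative variance estimators, and that linear adjustment and calibration cannot lose asymptotic efficiency. We give one short, self-contained proof of all these results. It measures the error of fitted values in a single norm. One Taylor bound shows that logistic fits converge in this norm, and least squares preserves the convergence, so calibration needs no further analysis. The only limit theorem we import is Lindeberg's, for independent variables. The proof also removes the fourth-moment condition on the covariates.

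## 1 Introduction

Participants in a randomized experiment do not always take the treatment assigned to them. Under the assumptions of Imbens and Angrist (1994) and Angrist et al. (1996), the complier average treatment effect (CATE) is still identified, as a ratio of two intention-to-treat effects. The Wald estimator replaces each effect by a difference in means.

Covariates can make such estimators more precise, even when the working model is wrong and the assignment is the only source of randomness. Lin (2013) showed this for linear regression with interactions. Freedman (2008) and Hansen and Bowers (2009) studied logistic imputation, Guo and Basse (2023) treated general nonlinear imputation, and Cohen and Fogarty (2024) added a calibration step that prevents efficiency loss.

Ren (2021) brought these methods to the CATE. That paper culminates in its Theorems 5 and 6: the calibrated Oaxaca–Blinder estimator is asymptotically normal, has a conservative variance estimator, and is at least as efficient as both the Wald estimator and the uncalibrated logistic estimator. Its Theorems 1–4 cover the other three estimators. The proofs take the estimators one at a time and import the difficult steps. These are the limit theorems of Li and Ding (2017), the expansion that Guo and Basse (2023) derive from an entropy condition, and a further expansion from a proof of Cohen and Fogarty (2024).

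The closest later work is Qu et al. (2024), who replace entropy by differentiability. Their route needs a root-$n$ rate for the fitted coefficients. The rate comes from a general theory of Z-estimation, which in turn needs consistency and uniform convergence of the derivative of the estimating function. Calibration is then treated separately. Kakehi (2026) studies a cross-fitted variant of Ren's estimator, assuming stable predictions. Wang and Chan (2026) assume both stability and a vanishing error process.

In this paper, we prove Theorems 1–6 of Ren (2021) together, using none of the results above. Two observations shorten the argument.

1. All four estimators depend on the fitted values through one linear functional, the imbalance between the arms. Adding its absolute value to the root mean square gives a norm. Convergence in this norm survives linear combinations with estimated coefficients. This one fact handles linear adjustment, calibration on estimated regressors, and the estimated CATE inside the variance estimator.
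2. A single Taylor bound, on a ball of suitable deterministic radius, shows both that the logistic fit exists and that it converges in this norm. No entropy bound, uniform law of large numbers, preliminary consistency proof or root-$n$ rate is needed.

The contribution is this reduction; the individual tools are known. The two parts of the norm correspond to the stability condition of Guo and Basse (2023) and the error-process condition of Cohen and Fogarty (2024), both of which we prove here. Taylor expansion of fitted values is familiar from survey sampling (Wu and Sitter, 2001). Locating an estimator by inspecting the boundary of a small ball is classical (Portnoy, 1984; Fahrmeir and Kaufmann, 1985). The coupling in Lemma 1 is due to Hájek (1960). The efficiency comparison is the usual orthogonality argument (Lin, 2013; Li and Ding, 2017; Kakehi, 2026).

Section 2 fixes the framework. Section 3 defines the estimators and states the theorems. Section 4 treats the multiplicative effect, and Section 5 discusses the scope of the argument. All proofs are in the Supplementary Material that follows the references.

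## 2 Framework, notation, and assumptions

Of $n$ units, a uniformly chosen set of $n_1$ is assigned to treatment ($Z_i=1$), and the other $n_0$ to control ($Z_i=0$). Write $\pi_z=n_z/n$. Under assignment $z$, unit $i$ would receive treatment $D_i(z)\in\{0,1\}$ and have outcome $Y_i(z)\in\{0,1\}$. Its covariates are $X_i\in\mathbb R^p$, with $p$ fixed. These quantities are deterministic and may depend on $n$. Limits are taken as $n\to\infty$, and asymptotic bounds need only hold for large $n$. The letter $R$ stands for either $Y$ or $D$.

A *variable* is an array $f=(f_1,\dots,f_n)$, and operations on variables act unit by unit. Put
$$
Pf=\frac1n\sum_{i=1}^n f_i,\qquad P_zf=\frac1{n_z}\sum_{i:Z_i=z}f_i,\qquad \|f\|=(Pf^2)^{1/2},\qquad \|f\|_\infty=\max_i|f_i|.
$$
The population and within-arm covariances are
$$
S_{fg}=\frac{n}{n-1}\{P(fg)-Pf\,Pg\},\qquad \operatorname{cov}_z(f,g)=P_z(fg)-P_zf\,P_zg.
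$$
We write $S_f^2=S_{ff}$ and $\operatorname{var}_z(f)=\operatorname{cov}_z(f,f)$, and use the same symbols for covariance matrices. The Euclidean norm is $|\cdot|$, and $\lambda_{\min}$ is the smallest eigenvalue.

The intention-to-treat effects are $\tau_R=P\{R(1)-R(0)\}$. The CATE $\tau$ is the mean of $Y_i(1)-Y_i(0)$ over the compliers, that is, the units with $D_i(1)>D_i(0)$.

**Condition 1.** (i) If $D_i(1)=D_i(0)$, then $Y_i(1)=Y_i(0)$. (ii) $D_i(1)\ge D_i(0)$ for all $i$. (iii) $\tau_D>C_0$ for a constant $C_0>0$.

**Condition 2.** The proportions $\pi_1$ and $\pi_0$ are bounded away from zero.

Under Condition 1, only compliers contribute to $\tau_Y$, and $\tau_D$ is their proportion. Hence $\tau=\tau_Y/\tau_D$.

## 3 Wald and model-assisted CATE estimators

Each estimator is specified by predictions $\hat m_R(z)$ of $R(z)$ for all $n$ units, deterministic counterparts $m_R(z)$, and a degrees-of-freedom constant $k$. Define the residuals
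$$
\hat e_R(z)=R(z)-\hat m_R(z),\qquad e_R(z)=R(z)-m_R(z).
$$
The point estimator is $\hat\tau=\hat\tau_Y/\hat\tau_D$, where
$$
\hat\tau_R=\{P\hat m_R(1)+P_1\hat e_R(1)\}-\{P\hat m_R(0)+P_0\hat e_R(0)\}. \tag{1}
$$
The transformed potential outcomes and their estimates are
$$
A(z)=e_Y(z)-\tau e_D(z),\qquad \hat A(z)=\hat e_Y(z)-\hat\tau\hat e_D(z).
$$
The variance $\sigma^2$, its upper bound $\tilde\sigma^2$, and the variance estimator $\hat\sigma^2$ are
$$
\sigma^2=\tilde\sigma^2-\frac{S^2_{A(1)-A(0)}}{\tau_D^2},\qquad
\tilde\sigma^2=\frac1{\tau_D^2}\sum_{z=0}^1\frac{S^2_{A(z)}}{\pi_z},\qquad
\hat\sigma^2=\frac{n}{\hat\tau_D^2}\sum_{z=0}^1\frac{\operatorname{var}_z\{\hat A(z)\}}{n_z-k}. \tag{2}
$$
Adding a constant to a prediction changes neither (1) nor (2), so we omit the intercepts of linear fits. The four choices below reproduce the estimators and variances of Ren (2021). Where a fit or a ratio is undefined, it may be given any value.

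### 3.1 Wald estimator

The estimator $\hat\tau_{\rm wald}$ uses $\hat m_R(z)=m_R(z)=0$ and $k=1$.

### 3.2 Indirect least squares estimator with interactions

The within-arm and population least squares slopes are
$$
\hat\beta_R(z)=\operatorname{var}_z(X)^{-1}\operatorname{cov}_z\{X,R(z)\},\qquad \beta_R(z)=(S_X^2)^{-1}S_{XR(z)}.
$$
The estimator $\hat\tau_{\rm ils}$ uses $\hat m_R(z)=(X-PX)^{\rm T}\hat\beta_R(z)$, $m_R(z)=(X-PX)^{\rm T}\beta_R(z)$ and $k=p+1$.

**Condition 3.** The eigenvalues of $S_X^2$ are bounded away from zero and infinity, and $\max_i|X_i-PX|^2/n\to0$.

### 3.3 Logistic Oaxaca–Blinder estimator

Let $x=(1,X^{\rm T})^{\rm T}$ and $\Lambda(t)=e^t/(1+e^t)$. Let $\hat\theta_R(z)$ and $\theta_R(z)$ minimize, respectively, the $P_z$-average and the $P$-average of the loss
$$
\log(1+e^{x^{\rm T}\theta})-R(z)\,x^{\rm T}\theta .
$$
The fitted probabilities are $\hat\mu_R(z)=\Lambda\{x^{\rm T}\hat\theta_R(z)\}$ and $\mu_R(z)=\Lambda\{x^{\rm T}\theta_R(z)\}$. The estimator $\hat\tau_{\rm OB}$ uses $\hat m_R(z)=\hat\mu_R(z)$, $m_R(z)=\mu_R(z)$ and $k=p+1$.

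Ren (2021) defines this estimator by imputing only the missing values of $R(z)$, which gives the mean $P\hat\mu_R(z)+\pi_zP_z\hat e_R(z)$. This agrees with (1), because the score equation for the intercept is $P_z\hat e_R(z)=0$.

**Condition 4.** (i) Each $\theta_R(z)$ exists, and the Hessian $P[\mu_R(z)\{1-\mu_R(z)\}xx^{\rm T}]$ has smallest eigenvalue at least a constant $C>0$. (ii) $P|X|^2=O(1)$ and $\max_i|X_i|^2/n\to0$.

### 3.4 Calibrated Oaxaca–Blinder estimator

Calibration uses the four fitted probabilities as regressors. Let
$$
\hat W=(\hat\mu_Y(1),\hat\mu_Y(0),\hat\mu_D(1),\hat\mu_D(0))^{\rm T},\qquad W=(\mu_Y(1),\mu_Y(0),\mu_D(1),\mu_D(0))^{\rm T},
$$
$$
\hat\gamma_R(z)=\operatorname{var}_z(\hat W)^{-1}\operatorname{cov}_z\{\hat W,R(z)\},\qquad \gamma_R(z)=(S_W^2)^{-1}S_{WR(z)}.
$$
The estimator $\hat\tau_{\rm COB}$ uses $\hat m_R(z)=\hat W^{\rm T}\hat\gamma_R(z)$, $m_R(z)=W^{\rm T}\gamma_R(z)$ and $k=5$.

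**Condition 5.** $\lambda_{\min}(S_W^2)$ is bounded away from zero.

### 3.5 Asymptotic properties

**Theorem 1.** *Let $a\in\{{\rm wald},{\rm ils},{\rm OB},{\rm COB}\}$. Assume Conditions 1 and 2, together with Condition 3 if $a={\rm ils}$, Condition 4 if $a={\rm OB}$, and Conditions 4 and 5 if $a={\rm COB}$. Then $\hat\tau_a$ and $\hat\sigma_a^2$ are well defined with probability tending to one, and*
$$
\hat\tau_a-\tau\xrightarrow{p}0,\qquad \hat\sigma_a^2-\tilde\sigma_a^2\xrightarrow{p}0,\qquad \tilde\sigma_a^2\ge\sigma_a^2 .
$$
*If $\liminf\sigma_a^2>0$, then $n^{1/2}(\hat\tau_a-\tau)/\sigma_a\xrightarrow{d}N(0,1)$.*

When $\liminf\sigma_a^2>0$, the normal confidence interval with standard error $n^{-1/2}\hat\sigma_a$ therefore has at least its nominal coverage asymptotically.

To compare the estimators, put
$$
\delta(z)=\beta_Y(z)-\tau\beta_D(z),\qquad \phi(z)=\gamma_Y(z)-\tau\gamma_D(z),
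$$
and let $\psi(1)=(1,0,-\tau,0)^{\rm T}$ and $\psi(0)=(0,1,0,-\tau)^{\rm T}$.

**Theorem 2.** *Take $(a,b,V,d)$ from any row of the table, and assume the conditions of Theorem 1 for $a$ and $b$.*

| $a$ | $b$ | $V$ | $d(z)$ |
|---|---|---|---|
| ils | wald | $X-PX$ | $\delta(z)$ |
| COB | wald | $W$ | $\phi(z)$ |
| COB | OB | $W$ | $\phi(z)-\psi(z)$ |

*Then*
$$
\sigma_a^2-\sigma_b^2=-\frac{\{\pi_0d(1)+\pi_1d(0)\}^{\rm T}S_V^2\{\pi_0d(1)+\pi_1d(0)\}}{\tau_D^2\pi_1\pi_0}\le0,
$$
$$
\tilde\sigma_a^2-\tilde\sigma_b^2=-\frac1{\tau_D^2}\sum_{z=0}^1\frac{d(z)^{\rm T}S_V^2d(z)}{\pi_z}\le 0,
$$
*and $\hat\sigma_a^2-\hat\sigma_b^2=\tilde\sigma_a^2-\tilde\sigma_b^2+o_p(1)$.*

**Remark 1.** These two theorems contain Theorems 1–6 of Ren (2021). Each of Ren's Conditions 1–5 implies ours of the same number. The only implication that is not immediate concerns Condition 4(ii), where Ren assumes $n^{-1}\sum_iX_{ij}^4\le M$ for each coordinate $j$. This gives $n^{-1}\sum_iX_{ij}^2\le M^{1/2}$ and $\max_iX_{ij}^2\le(nM)^{1/2}$, as required.

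Ren also assumes that $\sigma_a^2$ has a positive limit and that the following quantities, among others, converge:

- in all cases, $\pi_z$ and the means and covariance matrix of $(Y(z),D(z))$;
- for ils, $S_X^2$ and $S_{XR(z)}$;
- for OB and COB, the covariance matrix of the two logistic residuals for each $z$;
- for COB, $S_W^2$ and $S_{WR(z)}$.

Both $\tilde\sigma_a^2$ and the right-hand sides in Theorem 2 are continuous functions of these quantities, so they converge too. Passing to the limit in Theorem 1 gives Ren's Theorems 1, 2, 4 and 5. Doing so in Theorem 2 gives Ren's Theorems 3 and 6.

## 4 Extension to multiplicative complier average treatment effect

The multiplicative effect $\tau_M$ is the complier mean of $Y(1)$ divided by that of $Y(0)$. Let $G(z)=Y(z)D(z)$ and $H(z)=Y(z)\{1-D(z)\}$. Under Condition 1, the differences $G(1)-G(0)$ and $H(1)-H(0)$ equal $Y(1)$ and $-Y(0)$ for compliers, and vanish for other units. Thus $\tau_M=-\tau_G/\tau_H$, which is estimated by $\hat\tau_M=-\hat\tau_G/\hat\tau_H$.

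**Theorem 3.** *Assume Condition 1 and that $|\tau_H|$ is bounded away from zero. Then Theorems 1 and 2 remain true when $(Y,D,\tau,\hat\tau)$ is replaced by $(G,H,-\tau_M,-\hat\tau_M)$ throughout Section 3, including in Conditions 4 and 5.*

**Remark 2.** For the Wald estimator, the transformed outcome is $G(z)+\tau_MH(z)$. The supplement of Ren (2021) prints $G(z)-\tau_MH(z)$, and the sign matters. With full compliance, $Y(1)=Y(0)$ and $\pi_1=1/3$, identity (S.5) below shows that the minus sign gives one ninth of the correct variance.

## 5 Discussion

We have derived the theory of all four estimators from three elementary lemmas: one on simple random sampling, one on linear operations, and one on the logistic fit. Once logistic fits and least squares are controlled in the same norm, the calibrated estimator is covered by applying one result after the other.

The argument also accommodates one-sided non-compliance, where $D(0)\equiv0$ and $\theta_D(0)$ does not exist. One sets $\hat\mu_D(0)=\mu_D(0)=0$, deletes that coordinate from the calibration, and imposes Conditions 4 and 5 on the remaining fits. The proof is unchanged.

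The proof does rely on a smooth link and a fixed number of covariates. For working models such as isotonic regression, it does not replace the entropy method of Guo and Basse (2023).

---

# Supplementary Material

## A Proof of main results

Condition 2 is in force throughout. We use the following case of Lindeberg's theorem (Billingsley, 1995, Theorem 27.2). If $T_n$ is a sum of independent mean-zero terms, each bounded in absolute value by a constant $c_n$, and $c_n^2/\operatorname{var}(T_n)\to0$, then $T_n/\operatorname{var}(T_n)^{1/2}\xrightarrow{d}N(0,1)$.

### A.1 Proof of Theorem 1

Define the *imbalance* of a variable $f$ by
$$
\Delta f=n^{1/2}(P_1f-P_0f).
$$
Since $P=\pi_1P_1+\pi_0P_0$, every variable, random or not, satisfies
$$
(P_1-P)f=\frac{\pi_0\Delta f}{n^{1/2}},\qquad (P_0-P)f=-\frac{\pi_1\Delta f}{n^{1/2}},\qquad P_z|f|\le\frac{P|f|}{\pi_z}. \tag{S.1}
$$

The first lemma is classical. We prove it to keep the argument self-contained.

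**Lemma 1.** *Let $f$ be deterministic.*

*(i) $E(\Delta f)^2=S_f^2/(\pi_1\pi_0)$. Hence $\Delta f=O_p(\|f\|)$ and $(P_z-P)f=O_p(n^{-1/2}\|f\|)$.*

*(ii) If $\|f\|_\infty=o(n^{1/2})$ and $\liminf S_f^2>0$, then $(\pi_1\pi_0)^{1/2}\Delta f/S_f\xrightarrow{d}N(0,1)$.*

*Proof.* We may centre $f$. Then $\Delta f=\sum_iZ_if_i/(n^{1/2}\pi_1\pi_0)$ and $\sum_{i\ne l}f_if_l=-\sum_if_i^2$. A uniformly random set $I$ of $j$ units therefore satisfies
$$
E\Big(\sum_{i\in I}f_i\Big)^2=\Big\{\frac jn-\frac{j(j-1)}{n(n-1)}\Big\}\sum_if_i^2=j\Big(1-\frac jn\Big)S_f^2. \tag{S.2}
$$
Part (i) follows from the case $j=n_1$, Chebyshev's inequality and (S.1).

For (ii), take independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, and assign to treatment the units with the $n_1$ smallest values. Let $B_i=1(U_i\le\pi_1)$ and $N=\sum_iB_i$. The ranks of the $U_i$ are independent of $N$. Given $N$, the units with $Z_i\ne B_i$ thus form a uniformly random set of size $|N-n_1|$, on which $Z_i-B_i$ has constant sign. By (S.2),
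$$
E\Big\{\sum_i(Z_i-B_i)f_i\Big\}^2\le S_f^2\,E|N-n_1|\le n^{1/2}S_f^2 .
$$
Hence $\sum_iZ_if_i=\sum_i(B_i-\pi_1)f_i+o_p(n^{1/2}S_f)$. The sum on the right has variance $(n-1)\pi_1\pi_0S_f^2$, and its terms are independent, centred and uniformly $o(n^{1/2})$. Lindeberg's theorem applies. ∎

Call $f$ *regular* if it is deterministic, $\|f\|=O(1)$ and $\|f\|_\infty=o(n^{1/2})$. For a possibly random variable $\hat f$, write
$$
\hat f\simeq f\quad\text{if $f$ is regular and}\quad \|\hat f-f\|+|\Delta(\hat f-f)|\xrightarrow{p}0 .
$$
For vectors of fixed dimension, both notions apply coordinatewise. Every regular $f$ satisfies $f\simeq f$.

**Lemma 2.** *Suppose that $\hat f\simeq f$ and $\hat g\simeq g$, and let $z\in\{0,1\}$.*

*(i) If $c$ is a bounded deterministic scalar and $\hat c-c\xrightarrow{p}0$, then $\hat f+\hat c\hat g\simeq f+cg$.*

*(ii) $P_z(\hat f\hat g)=P(fg)+o_p(1)$ and $\operatorname{cov}_z(\hat f,\hat g)=S_{fg}+o_p(1)$.*

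*(iii) Suppose that $\hat V\simeq V$, with $\lambda_{\min}(S_V^2)$ bounded away from zero. Let $\hat\gamma=\operatorname{var}_z(\hat V)^{-1}\operatorname{cov}_z(\hat V,f)$ and $\gamma=(S_V^2)^{-1}S_{Vf}$. Then $\hat\gamma$ exists with probability tending to one, and $\hat V^{\rm T}\hat\gamma\simeq V^{\rm T}\gamma$.*

*Proof.* (i) The variable $f+cg$ is regular, and the error is
$$
(\hat f-f)+\hat c(\hat g-g)+(\hat c-c)g.
$$
For each assignment, $\|\cdot\|+|\Delta(\cdot)|$ is a norm. The norm of $g$ is $O_p(1)$ by Lemma 1(i), so each of the three terms has norm $o_p(1)$.

(ii) By (S.1) and the Cauchy–Schwarz inequality,
$$
|P_z(\hat f\hat g-fg)|\le\pi_z^{-1}\big(\|\hat f-f\|\,\|\hat g\|+\|f\|\,\|\hat g-g\|\big)=o_p(1).
$$
By Lemma 1(i), $(P_z-P)(fg)=O_p(n^{-1/2}\|f\|_\infty\|g\|)=o_p(1)$. This proves the first claim. Taking one factor equal to $1$ gives the same conclusion for means. The second claim follows because the population moments are bounded.

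(iii) By (ii), $\operatorname{var}_z(\hat V)=S_V^2+o_p(1)$ and $\operatorname{cov}_z(\hat V,f)=S_{Vf}+o_p(1)$. Both $(S_V^2)^{-1}$ and $S_{Vf}$ are bounded. So $\gamma$ is bounded, $\hat\gamma$ exists with probability tending to one, and $\hat\gamma-\gamma\xrightarrow{p}0$. Now apply (i) once for each coordinate. ∎

**Lemma 3.** *Under Condition 4, each $\hat\theta_R(z)$ exists and is unique with probability tending to one, and $\hat\mu_R(z)\simeq\mu_R(z)$.*

*Proof.* Fix $R$ and $z$, and abbreviate $R(z)$, $\theta_R(z)$, $\mu_R(z)$ and $\hat\mu_R(z)$ to $R$, $\theta$, $\mu$ and $\hat\mu$. Put $w=\mu(1-\mu)$ and $\mu_h=\Lambda\{x^{\rm T}(\theta+h)\}$. Since $|\Lambda''|\le1$, Taylor's theorem gives, for every $h$,
$$
\mu_h=\mu+w\,x^{\rm T}h+r_h,\qquad |r_h|\le|h|^2|x|^2 . \tag{S.3}
$$
The variables $\mu$, $x$ and $wx$ are regular. By (S.1), $P_1|x|^2$ and $P_0|x|^2$ are bounded by a constant.

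Let $\kappa=\max_i|x_i|$, so that $1\le\kappa=o(n^{1/2})$. Choose the radius $\rho=(n\kappa)^{-1/3}$. Then
$$
n^{1/2}\rho=(n^{1/2}/\kappa)^{1/3}\to\infty,\qquad \kappa\rho=(\kappa/n^{1/2})^{2/3}\to0,\qquad n^{1/2}\rho^2\le n^{-1/6}\to0 .
$$

We first locate the fit. Let $\ell(h)$ be the $P_z$-average of the loss at $\theta+h$. It is convex, and by (S.3) its gradient is
$$
\nabla\ell(h)=P_z\{x(\mu_h-R)\}=u+Jh+P_z(xr_h),
$$
where $u=P_z\{x(\mu-R)\}$ and $J=P_z(wxx^{\rm T})$. The population score equation is $P\{x(\mu-R)\}=0$, and $|\mu-R|\le1$. So $u=O_p(n^{-1/2})$ by Lemma 1(i). Lemma 2(ii) and Condition 4(i) give $\lambda_{\min}(J)\ge C-o_p(1)$. Consequently,
$$
\min_{|h|=\rho}\frac{h^{\rm T}\nabla\ell(h)}{\rho^2}\ \ge\ \lambda_{\min}(J)-\frac{|u|}{\rho}-\kappa\rho\,P_z|x|^2\ \ge\ C-o_p(1).
$$

Work on the event that the middle expression is positive, whose probability tends to one. There $\ell$ has a positive outward derivative at every point of the sphere $|h|=\rho$. Its minimum over the ball $|h|\le\rho$ is therefore attained at an interior point $\hat h$, where the gradient vanishes. Also $J$ is positive definite, so the $x_i$ in arm $z$ span $\mathbb R^{p+1}$ and $\ell$ is strictly convex. Thus $\theta+\hat h$ is the unique global minimizer, and $\hat\mu=\mu_{\hat h}$.

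Since $|\hat h|\le\rho$, the bound $|\Lambda'|\le1$ and (S.3) give
$$
\|\hat\mu-\mu\|\le\rho\,(P|x|^2)^{1/2},\qquad
|\Delta(\hat\mu-\mu)|\le\rho\,|\Delta(wx)|+n^{1/2}\rho^2\,(P_1|x|^2+P_0|x|^2).
$$
By Lemma 1(i), $\Delta(wx)=O_p(1)$, so both bounds are $o_p(1)$. ∎

We now prove the theorem, dropping the subscript $a$.

*Predictions.* In all four cases, the fits exist with probability tending to one and $\hat m_R(z)\simeq m_R(z)$:

- For wald, both sides are zero.
- For ils, apply Lemma 2(iii) with $f=R(z)$ and $\hat V=V=X-PX$, using Condition 3.
- For OB, this is Lemma 3.
- For COB, Lemma 3 gives $\hat W\simeq W$. Apply Lemma 2(iii) with $f=R(z)$, $\hat V=\hat W$ and $V=W$, using Condition 5.

Hence $\hat e_R(z)\simeq e_R(z)$ by Lemma 2(i). The rest of the proof is the same for every estimator.

*Consistency and normality.* For any pair $f(1),f(0)$, write $f^*=\pi_0f(1)+\pi_1f(0)$. By (1) and (S.1),
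$$
n^{1/2}(\hat\tau_R-\tau_R)=n^{1/2}\{(P_1-P)\hat e_R(1)-(P_0-P)\hat e_R(0)\}=\Delta\hat e_R^*=\Delta e_R^*+o_p(1).
$$
This is $O_p(1)$ by Lemma 1(i). As $|\tau_D|$ is bounded away from zero, $\hat\tau_D/\tau_D\xrightarrow{p}1$ and $\tau$ is bounded. Using $\tau_Y=\tau\tau_D$, we obtain
$$
n^{1/2}(\hat\tau-\tau)=\frac{n^{1/2}\{(\hat\tau_Y-\tau_Y)-\tau(\hat\tau_D-\tau_D)\}}{\hat\tau_D}=\frac{\Delta A^*}{\tau_D}+o_p(1). \tag{S.4}
$$
The variable $A^*$ is regular. So (S.4) is $O_p(1)$, which proves consistency.

Expanding the variances in (2) gives
$$
\tau_D^2\sigma^2=\frac{\pi_0}{\pi_1}S^2_{A(1)}+\frac{\pi_1}{\pi_0}S^2_{A(0)}+2S_{A(1)A(0)}=\frac{S^2_{A^*}}{\pi_1\pi_0}. \tag{S.5}
$$
Thus the regular variable $f=A^*/\tau_D$ has $S_f^2=\pi_1\pi_0\sigma^2$. If $\liminf\sigma^2>0$, then Lemma 1(ii) and (S.4) yield $n^{1/2}(\hat\tau-\tau)/\sigma\xrightarrow{d}N(0,1)$.

*Variance estimation.* Lemma 2(i) with $\hat c=-\hat\tau$ gives $\hat A(z)\simeq A(z)$. By Lemma 2(ii), $\operatorname{var}_z\{\hat A(z)\}=S^2_{A(z)}+o_p(1)$, and $S^2_{A(z)}$ is bounded. Since $n/(n_z-k)=\pi_z^{-1}+o(1)$ and $\hat\tau_D/\tau_D\xrightarrow{p}1$, we conclude that $\hat\sigma^2-\tilde\sigma^2\xrightarrow{p}0$. The inequality $\tilde\sigma^2\ge\sigma^2$ is immediate from (2). ∎

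### A.2 Proof of Theorem 2

In each row of the table, the definitions give
$$
A_b(z)=A_a(z)+V^{\rm T}d(z),\qquad\text{and hence}\qquad A_b^*=A_a^*+V^{\rm T}d^* .
$$
For estimator $a$, the population normal equations say that $e_Y(z)$ and $e_D(z)$ have zero covariance with $V$. The same then holds for $A_a(z)$ and $A_a^*$. Therefore
$$
S^2_{A_b^*}=S^2_{A_a^*}+d^{*\rm T}S_V^2d^*,\qquad S^2_{A_b(z)}=S^2_{A_a(z)}+d(z)^{\rm T}S_V^2d(z).
$$
Substituting the first identity into (S.5) and the second into (2) proves the two displayed formulas. The statement about $\hat\sigma_a^2-\hat\sigma_b^2$ follows from Theorem 1. ∎

### A.3 Proof of Theorem 3

Apart from Conditions 2–5, Sections A.1 and A.2 use only three facts about $(Y,D,\tau)$: the variables are binary, $|\tau_D|$ is bounded away from zero, and $\tau=\tau_Y/\tau_D$. The triple $(G,H,-\tau_M)$ has the same three properties. ∎
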